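# Sampling or Weighting? The Minimax Rate of Task-Agnostic Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many covariate shift adaptation methods return a reweighted or relabeled data set, to be used for whatever task comes next. We determine how accurate such an output can be. Let the regression function of a binary label lie in the convex hull of a dictionary of polynomial entropy, such as neurons or decision trees, that is stable under rigid motions and zooming. Let $\alpha$ be the Sobolev smoothness of the dictionary and $\gamma$ the Hölder smoothness of the source density. Over all procedures that return a probability measure, the minimax mean squared error from $n$ source observations in dimension $d$ has exponent
$$\rho=\min\{1,\ \max(2\gamma/d,\ 1/2+\alpha/d)\}.$$
Weighting attains the first term of the maximum, a new conditional sampler attains the second, and no combination improves the exponent. A task announced in advance can be estimated with mean squared error $O(1/n)$. In high dimension, adapting before the task is known therefore reduces the effective sample size from $n$ to about $\sqrt n$.

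## 1 Introduction

A learning method is often trained on a source distribution $P$ and used on a different target distribution $Q$. Under *covariate shift* (Shimodaira, 2000), the two differ only in the law of the input $X$, and the label $Y$ is observed only in the source.

The classical remedy reweights the source sample by an estimate of the density ratio (Huang et al., 2006; Sugiyama et al., 2008). Portier, Truquet and Yamane (2023) proposed instead to draw synthetic labels for the target inputs from a conditional sampler. With $n$ source points, $m$ target points and a Lipschitz regression function, their nearest neighbor sampler has mean squared error $O(n^{-2/d}+n^{-1}+m^{-1})$. Both remedies are *task-agnostic*. They return one probability measure $\hat Q$, against which a later user may integrate any function.

The sampling framework raises three questions. Which sampler is best for a given model? Can structured models, such as neural networks, restore the parametric rate in high dimension? Is anything lost by giving up the weights?

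In this paper, we answer these questions for a large family of convex models. Our contributions are as follows.

(i) We prove a lower bound for every task-agnostic procedure. The procedure may know the target density and may combine weights, synthetic labels and synthetic inputs in any way.

(ii) We construct a conditional sampler and a weighting scheme, one of which always attains the exponent in this bound. Sampling is optimal whenever $\gamma\le d/4+\alpha/2$.

(iii) For every convex symmetric model that is stable under rigid motions and zooming, the parametric exponent is attainable if and only if $\max(\alpha,\gamma)\ge d/2$. No other structure helps.

(iv) For shallow ReLU networks with $d\ge3$ and $\gamma\le d/4$, the optimal rate is $n^{-1/2-3/(2d)}$ up to logarithms, although every task, taken alone, admits the rate $n^{-1}$.

Section 2 states the problem and Section 3 describes the two methods. Section 4 contains the main results, which Section 5 applies to networks and trees. Sections 6 and 7 discuss earlier work and an extension to arbitrary input spaces. The proofs are in the appendices.

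## 2 Problem setup

Let $S=[0,1]^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(S)$. Labels take values in $\{-1,1\}$. Under $P$ and $Q$, the input has densities $p$ and $q$ on $S$. The regression function $g(x)=\mathbb E[Y\mid X=x]$ is common to $P$ and $Q$ and belongs to a known model $\mathcal G$. The source sample $(X_i,Y_i)_{i=1}^n$ is i.i.d. from $P$.

We assume $1/2\le q\le2$ and, for some $\gamma\ge0$,
$$p\in\mathcal P_\gamma=\{p:\ \|\log p\|_{C^\gamma(S)}\le\log2\}.$$
The Hölder norm dominates the supremum norm and equals it when $\gamma=0$. Thus $1/2\le p\le2$.

**Definition 1 (Task-agnostic procedure).** A task-agnostic procedure maps the source sample, the density $q$ and independent randomness to a probability measure $\hat Q$ on $S\times\{-1,1\}$.

This covers normalized nonnegative weights, imputed labels and generative models. It also covers methods that see only a sample from $q$, since such a sample can be simulated.

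**Definition 2 (Minimax risk).** A *task* is a function $h(x,y)$ with $Q(h^2)\le1$. Set
$$\mathcal R_n=\inf_{\hat Q}\ \sup_{p,q,g}\ \sup_h\ \mathbb E|\hat Q(h)-Q(h)|^2,\qquad \rho=\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}.$$

The supremum over $h$ is outside the expectation, so each task is judged separately. The empirical measure of $N$ labeled target observations has risk $1/N$. Hence $1/\mathcal R_n$ is an effective number of target labels.

Throughout, $n$ is large and $\ell=\log n$. The constants $c,C>0$ depend only on $d$, $\gamma$, the model and the smoothness index in use.

## 3 Proposed method

Divide $S$ into $\nu^d$ equal cubes. Let $V_\nu$ be the space of functions that are polynomials of degree at most $\lfloor d/2\rfloor$ on each cube. Write $\Pi_\nu$ for the orthogonal projection onto $V_\nu$ and for its kernel. Split the source sample into two halves $(X_i,Y_i)_{i\le N}$ and $(X_i',Y_i')_{i\le N}$, where $N=\lfloor n/2\rfloor$.

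Our sampler starts from a fit on cubes that contain about $\ell^2$ observations. It then estimates the bias of this fit, using the errors that the same fit makes on the dictionary.

**Algorithm 1 (Corrected local sampler).** *Input:* the source sample and functions $\phi_1,\dots,\phi_M$.

1. Set $\nu=\lfloor(N/\ell^2)^{1/d}\rfloor$. Set $\hat g=0$ and go to step 5 unless
$$\tfrac14\|f\|^2\le N^{-1}\textstyle\sum_{i\le N}f(X_i)^2\le4\|f\|^2\quad\text{for all }f\in V_\nu.\tag{1}$$
2. For $z\in\mathbb R^N$, let $Lz\in V_\nu$ be the least squares fit to $(X_i,z_i)_{i\le N}$. For a function $f$, let $Lf$ be the fit to its values. Put $\psi_l=\phi_l-L\phi_l$.
3. Let $\hat a$ minimize $\sum_i\{Y_i'-(LY)(X_i')-\sum_la_l\psi_l(X_i')\}^2$ subject to $\sum_l|a_l|\le1$.
4. Let $\hat g$ be $LY+\sum_l\hat a_l\psi_l$, truncated to $[-1,1]$.
5. At a target input $x$, return $1$ with probability $(1+\hat g(x))/2$ and $-1$ otherwise.

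The output $\hat Q$ is the joint law of an input with density $q$ and its synthetic label. The sampler itself does not use $q$.

The second method estimates $1/p$ with small bias by a geometric series.

**Algorithm 2 (Debiased weights).** *Input:* the source sample and $q$.

1. Cut the first half into $T=\lceil\ell^2\rceil$ blocks of size $N_0=\lfloor N/T\rfloor$. Set $\nu=\lfloor(N_0/\ell^2)^{1/d}\rfloor$.
2. Let $\hat p_t(x)$ be the average of $\Pi_\nu(x,X_i)$ over block $t$, truncated to $[1/4,4]$.
3. Put $\iota=\frac14\sum_{t=0}^T\prod_{t'=1}^t(1-\hat p_{t'}/4)$.
4. Return the second half of the sample, with weights proportional to $q(X_i')\iota(X_i')$.

**Computing time.** Algorithm 2 and the local fit $LY$ take quasi-linear time. Step 3 of Algorithm 1 is a Lasso with polynomially many columns. The degree of this polynomial depends on the dictionary and grows with $d$ in our examples.

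## 4 Theoretical analysis

### 4.1 The key decomposition

Write $h(x,y)=h_0(x)+yv(x)$. A conditional sampler with mean label $\hat g$ satisfies
$$\hat Q(h)-Q(h)=\langle qv,\hat g-g\rangle.\tag{2}$$
We will assume $|g|\le1/2$. Both labels then have probability at least $1/4$, so $\int qv^2\le2$ and $\|qv\|\le2$. Also $\hat Q(h^2)\le4$, so labeling only $m$ target points adds at most $4/m$ to the risk.

### 4.2 Errors of the two methods

We use the following assumptions.

- **(G1)** $\mathcal G$ is a convex set of Borel functions $\mathbb R^d\to[-1/2,1/2]$ with $\mathcal G=-\mathcal G$. It contains some $g_0$ with $\|g_0\|>0$.
- **(G2)** If $g\in\mathcal G$, $\lambda\in[1/2,1]$, $O$ is orthogonal and $t\in\mathbb R^d$, then $g(\lambda O\,\cdot+t)\in\mathcal G$.
- **(G3)** There is a dictionary $\mathcal D\subset\mathcal G$ whose absolutely convex hull is $\|\cdot\|$-dense in $\mathcal G$. For every probability measure $\mu$ and $\epsilon\in(0,1)$, $\mathcal D$ has an $\epsilon$-net in $L^2(\mu)$ of size at most $C\epsilon^{-C}$.

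Smoothness is measured by a Littlewood–Paley decomposition. Fix a real radial Schwartz function $\varphi$ whose Fourier transform is $1$ on $\{|\omega|\le1\}$ and $0$ outside $\{|\omega|\le2\}$. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$ and $\kappa_j=\varphi_j-\varphi_{j-1}$. Define
$$b_j=\sup_{g\in\mathcal G}\|\kappa_j*g\|,\qquad\alpha=\sup\{s\ge0:\ b_j=O(2^{-js})\}.$$
Thus $\alpha$ is the $L^2$ Sobolev smoothness of the model.

**Proposition 1.** *Assume (G1), (G2) and $b_j=O(2^{-js})$ for some $s\in[0,d/2]$. Put $w_n=(\ell^2/n)^{s/d}$. The following hold for all $p\in\mathcal P_0$, $g\in\mathcal G$ and $u\in L^2(S)$.*

*(a) Algorithm 1 with $\hat a=0$ satisfies $\mathbb E\langle u,\hat g-g\rangle^2\le Cw_n^2\|u\|^2$.*

*(b) Under (G3), Algorithm 1 applied to a smallest $n^{-2}$-net of $\mathcal D$ in $L^2(S)$ satisfies*
$$\mathbb E\langle u,\hat g-g\rangle^2\le Cw_n\sqrt{\ell/n}\,\|u\|^2.$$

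**Proposition 2.** *If $\gamma>0$, the risk of Algorithm 2 is at most $C(\ell^4/n)^{\min(1,2\gamma/d)}$.*

The proofs are in Appendix B.

**Notes.** The correction moves the exponent from $2s/d$ to the midpoint of $2s/d$ and $1$. By (2), Proposition 1 also covers unbounded target densities, provided $qv\in L^2(S)$.

### 4.3 A lower bound for every procedure

The next theorem is our main technical result. It is proved in Appendix C.

**Theorem 1.** *Assume (G1) and (G2). Let $j=j_n$ be the smallest integer with $2^{jd}\ge n\ell^2$. Then*
$$\mathcal R_n\ge c\left(\frac1n+\min\left\{\frac{b_j}{\sqrt n\,\ell^2},\ \frac{2^{-2j\gamma}}{\ell^8}\right\}\right),$$
*even if $q$ is known to be uniform. If $b_j\ge n^{-1/6}$, the same bound divided by $\ell$ holds when only tasks with $|h|\le1$ are allowed.*

**Notes.** (i) The model contains many nearly orthogonal functions of frequency $2^j$ and norm of order $b_j$. Let $g$ be the average of slightly more than $b_j\sqrt n$ of them, chosen at random. Each term is then below the noise level, while $\|g\|^2$ is about $b_j/\sqrt n$. We show that a procedure can reproduce $g$ only by placing its mass close to the source inputs. We also show that such a procedure inherits the fine fluctuations of $p$, and so distorts the law of the input.

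(ii) The main argument uses only two tasks, up to scaling. One is the mean of $\log p(X)$. The other is the mean of $Yg(X)$, which compares the squared losses of the predictors $g$ and $-g$.

### 4.4 The minimax exponent

**Theorem 2.** *Assume (G1) and (G2).*

*(a) Under (G3),*
$$\rho=\min\left\{1,\ \max\left(\frac{2\gamma}d,\ \frac12+\frac\alpha d\right)\right\}.$$
*If moreover $b_j\asymp2^{-j\alpha}$, then $\mathcal R_n$ equals $n^{-\rho}$ up to powers of $\log n$. If $\alpha<d/6$, both statements also hold for tasks with $|h|\le1$.*

*(b) With or without (G3), $\rho=1$ if and only if $\max(\alpha,\gamma)\ge d/2$.*

The loss is due to the task being unknown. This follows from a standard balancing argument, which we include for comparison.

**Proposition 3.** *Assume (G1) and (G3). For every task $h$ there is an estimator of $Q(h)$, which depends on $h$, with mean squared error at most $C/n$. The constant is uniform in $p\in\mathcal P_0$, $q$, $g$ and $h$.*

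Both results are proved in Appendix D.

**Notes.** (i) Suppose $\gamma\le d/4+\alpha/2$ and (G3) holds. Then conditional sampling with $m\ge n$ target points attains the optimal exponent among all task-agnostic procedures, including those that know $q$.

(ii) The indices $\alpha$ and $\gamma$ enter through a maximum. Doubly robust estimators of a single functional gain from adding two smoothness indices. No such gain is available to an output that must be a probability measure.

## 5 Applications to neural networks and boosted trees

Let $\mathcal G$ be the absolutely convex hull of one of the following dictionaries.

- *Threshold units:* $\frac12\mathbf 1\{w\cdot x+t\ge0\}$.
- *Oblique trees:* $\frac12\mathbf 1_B$, where $B$ is a union of leaves of a tree of bounded depth with hyperplane splits.
- *Clipped ReLU units:* $\frac12\min\{1,(w\cdot x+t)_+\}$ with $|w|\le1$.

These are VC-subgraph classes, and (G1)–(G3) hold.

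To compute $b_j$, let $e$ be a unit vector and $s\in\{0,1\}$, with $z_+^0=\mathbf 1\{z\ge0\}$. The convolution of $\kappa_j$ with $x\mapsto(e\cdot x+t)_+^s$ is $2^{-js}\Psi_s(2^j(e\cdot x+t))$, where $\Psi_s$ is a nonzero Schwartz function. Its norm is at most $C2^{-j(s+1/2)}$, and it has this order when the hyperplane passes through the center of $S$. This settles threshold units. It also settles clipped ReLU units, which are differences of two ReLUs with kinks at distance at least one.

Trees include threshold units, and $|\kappa_j*\mathbf 1_B(x)|\le C(1+2^j\operatorname{dist}(x,\partial B))^{-1}$. So $b_j\asymp2^{-j/2}$ for trees as well.

For $d\ge3$ and $\gamma\le d/4$, we obtain the following mean squared errors, up to logarithms.

| Model | $\alpha$ | Bound for the local sampler | Minimax risk $\mathcal R_n$ | Known task |
|---|---|---|---|---|
| Threshold networks, boosted oblique trees | $1/2$ | $n^{-1/d}$ | $n^{-1/2-1/(2d)}$ | $n^{-1}$ |
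| ReLU networks | $3/2$ | $n^{-3/d}$ | $n^{-1/2-3/(2d)}$ | $n^{-1}$ |

The minimax rates are the same for bounded tasks when $d>3$ and $d>9$, respectively. For shallow ReLU networks, estimating $g$ itself has minimax mean squared error of order $n^{-(d+3)/(2d+3)}$, up to logarithms (Parhi and Nowak, 2023). The optimal sampler has the strictly faster rate $n^{-(d+3)/(2d)}$.

## 6 Related work

**Local sampling and matching.** Viel, Truquet and Yamane (2025) sharpened the nearest neighbor bias under additional smoothness. Holzmann and Meister (2024) obtained the rate $n^{-1}+n^{-2s/d}$ for Hölder regression by local polynomial fits, and Proposition 1(a) is a Sobolev analogue of their bound. Viel (2026) treats unbounded supports. The lower bounds of the last two papers concern one fixed functional, so they cannot detect the gap between Theorem 1 and Proposition 3. Han and Ding (2026) discuss the efficiency of sieve imputation for a fixed estimand, under a product condition on two approximation errors.

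**Weights for a known task.** Proposition 3 follows the minimax balancing approach of Kallus (2020) and Hirshberg, Maleki and Zubizarreta (2019). We claim no novelty for it.

**One output for many tasks.** This goal appears as congeniality in multiple imputation (Meng, 1994), as the plug-in property (Bickel and Ritov, 2003), and as universal adaptability (Kim et al., 2022). Decruyenaere et al. (2024) address the slow convergence of estimates computed from synthetic data by debiasing for chosen analyses. To our knowledge, the minimax rate over all outputs was not known for nonlinear models such as those of Section 5.

**Origin of the techniques.** The closest lower bounds are the bias–variance inequalities of Derumigny and Schmidt-Hieber (2023), which cover sparse models. Proposition 4 below uses the same $\chi^2$ change of expectation. Theorem 1 needs a further argument because the procedure chooses where to put its mass. Perturbing the design together with the regression function goes back at least to Robins and Ritov (1997).

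Algorithm 1 has the form of bias-corrected matching (Abadie and Imbens, 2011). Its analysis uses the fact that the Lasso is more accurate when its columns are close to a common subspace (Dalalyan, Hebiri and Lederer, 2017). Expanding an inverse in products of independent factors, as in Algorithm 2, is familiar from higher-order influence functions (Robins et al., 2008).

## 7 Extensions

**Arbitrary input spaces.** For conditional samplers, the square-root loss requires neither invariance nor an unknown source density. Let $P_X$ be a known distribution on any measurable space, and use the norm of $L^2(P_X)$. Let $d_N=\inf_{\dim V\le N}\sup_{g\in\mathcal G}\operatorname{dist}(g,V)$ be the Kolmogorov width of $\mathcal G$.

**Proposition 4.** *Let $\mathcal G$ be convex, symmetric and bounded by $1/2$. Suppose $D:=d_{2n^2}\ge2n^{-1/4}$. Every estimator $\hat g$ computed from the source sample, with values in $[-1,1]$, satisfies*
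$$\sup_{g\in\mathcal G}\|\mathbb E\hat g-g\|^2\ge\frac{D^2}{12\sqrt n}.$$
*For the single task $h(x,y)=y$, the maximal risk of the corresponding sampler over targets with $\|dQ_X/dP_X\|^2\le2$ is at least $D^2/(96\sqrt n)$.*

The proof is in Appendix E. For example, consider linear functions with coefficients of $\ell_1$ norm at most $1/2$, on the uniform hypercube $\{-1,1\}^k$ with $k\ge4n^2$. Then $D^2\ge1/8$, so every such sampler has risk at least $c/\sqrt n$.

## 8 Conclusion

For convex hulls of invariant dictionaries, the optimal exponent of task-agnostic adaptation is attained either by conditional sampling or by weighting. For fixed smoothness, it tends to $1/2$ as the dimension grows. Three questions remain open: the exact logarithmic factors, whether a quasi-linear time sampler is optimal, and the rate for outputs that may be signed measures.

## Appendix A. Preliminary results

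We use Bernstein's maximal inequality in the following form. Let $P_N$ be the empirical measure of $N$ independent draws from $P$. If at most $n^C$ functions $f_l$ satisfy $|f_l|\le C$ and $Pf_l^2\le w^2$, then
$$\mathbb E\max_l|(P_N-P)f_l|\le C\big(w\sqrt{\ell/N}+\ell/N\big).\tag{3}$$

Let $f=\kappa_j*g$ with $g\in\mathcal G$. By (G2), its $L^2$ norm on every translate of $S$ is at most $b_j$. Also $\partial^\beta f=(\partial^\beta\varphi_{j+1})*f$. For a bounded set $B$ and an integrable function $\psi$, Minkowski's inequality gives
$$\|\psi*f\|_{L^2(B)}\le C_B\|\psi\|_{L^1}b_j,\qquad\|\partial^\beta f\|_{L^2(B)}\le C_{B,\beta}2^{j|\beta|}b_j,\qquad\|\partial^\beta f\|_\infty\le C_\beta2^{j|\beta|}.\tag{4}$$

**Lemma 1.** *Under the assumptions of Proposition 1, $\|g-\Pi_\nu g\|\le C\nu^{-s}$ for all $g\in\mathcal G$.*

*Proof.* The case $s=0$ is trivial. Otherwise let $r=\lfloor d/2\rfloor+1>s$ and write $g=\varphi_0*g+\sum_{j\ge1}\kappa_j*g$ in $L^2(S)$. The Bramble–Hilbert lemma gives $\|f-\Pi_\nu f\|\le C\nu^{-r}\max_{|\beta|=r}\|\partial^\beta f\|$. So the first term contributes at most $C\nu^{-r}$. By (4), term $j$ contributes at most $C\min\{1,(2^j/\nu)^r\}2^{-js}$. Summing over $j$ proves the claim. ∎

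Let $\bar{\mathcal G}$ be the set of functions $S\to[-1/2,1/2]$ that are $L^2(S)$ limits of elements of $\mathcal G$.

**Lemma 2.** *Assume (G1) and (G2). Let $j=j_n$ and suppose $b:=b_j\ge n^{-1/2}$. There is a symmetric random function $\phi$ that takes at most $n^C$ values, all smooth and in $\bar{\mathcal G}$, such that:*

*(a) $\|\phi\|\le Cb$ and $\phi$ is $C2^j$-Lipschitz;*

*(b) $\mathbb E\phi(x)^2\ge cb^2$ and $\mathbb E(\partial^\beta\phi(x))^2\le C_\beta2^{2j|\beta|}b^2$ for all $x\in S$ and $|\beta|\ge0$;*

*(c) $\mathbb E\langle\phi,u\rangle^2\le C2^{-jd}b^2\|u\|^2$ for all $u\in L^2(S)$.*

*Proof.* Choose $f=\kappa_j*g$ with $\|f\|\ge b/2$. Draw independently $\lambda$ uniformly on $[1/2,1]$, a Haar orthogonal matrix $O$, a point $t$ uniformly on $B=[-1-\sqrt d,1+\sqrt d]^d$, and a fair sign. Put $A=\lambda O$ and
$$\phi(x)=\pm f(Ax+t)/\|\kappa_j\|_{L^1}.$$
The denominator does not depend on $j$. The function $\phi$ is an average of the functions $\pm g(A\cdot+t-y)$, so it belongs to $\bar{\mathcal G}$.

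Part (a) follows from (4). For $x\in S$, the set $Ax+B$ contains $S$ and lies in a fixed bounded set. Integrating over $t$ therefore gives (b).

For (c), fix $\chi\in C_c^\infty$ equal to one on every possible set $AS+t$. Plancherel's identity in the variable $t$ gives
$$\mathbb E\langle\phi,u\rangle^2\le C\int|\widehat{\chi f}(\omega)|^2\,\mathbb E|\hat u(-A^\top\omega)|^2\,d\omega.$$
The vector $A^\top\omega$ has density at most $C|\omega|^{-d}$, and $|\hat u|\le\|u\|$. The inner expectation is thus at most $C\min(1,|\omega|^{-d})\|u\|^2$. Hence
$$\mathbb E\langle\phi,u\rangle^2\le C\|\chi f\|_{H^{-d/2}}^2\|u\|^2.$$

Take $\hat\psi\in C_c^\infty$ equal to $|\omega|^{-2d}$ on $\{1/2\le|\omega|\le2\}$, and let $\tilde f=(2^{jd}\psi(2^j\cdot))*f$. Then $f=2^{-2jd}(-\Delta)^d\tilde f$. Integration by parts and (4) give $\|\chi f\|_{H^{-2d}}\le C2^{-2jd}b$. By Hölder's inequality on the Fourier side,
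$$\|\chi f\|_{H^{-d/2}}\le\|\chi f\|_{L^2}^{3/4}\,\|\chi f\|_{H^{-2d}}^{1/4}\le C2^{-jd/2}b.$$
This proves (c).

Finally, round $(A,t)$ to an $n^{-10}$-net of its range, which has at most $n^C$ points. Since $2^j\le n^2$, this changes $\partial^\beta\phi$ by at most $C_\beta2^{j|\beta|}n^{-8}$ on $S$. Since $n^{-8}=o(2^{-jd/2}b)$, all three properties are preserved. ∎

## Appendix B. Proofs of the results on the two methods (Section 4.2)

### B.1 Proof of Proposition 1

Assume $\|u\|=1$ and put $k=N\nu^{-d}\ge\ell^2$. Note that $w_n\ge\ell/\sqrt n$.

**The local fit.** On each cube, an orthonormal polynomial basis is bounded by $C\nu^{d/2}$. Bernstein's inequality, applied to the entries of the Gram matrices, shows that (1) fails with probability at most $C\nu^de^{-ck}\le C/n$. This event contributes $O(1/n)$ to the error. All expectations below are restricted to the event (1).

Write $Lz=\sum_iz_iW_i$. Then $|W_i|\le C/k$, the function $W_i$ is supported on the cube containing $X_i$, and each cube contains at most $4k$ points. Since $L$ is a projection in the empirical norm, $\|Lz\|^2\le4N^{-1}\sum_iz_i^2$. Consequently
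$$\sum_i|W_i(x)|\le C,\qquad\sum_iW_i(x)^2\le C/k,\qquad\sum_i\langle f,W_i\rangle^2\le4\|f\|^2/N,\tag{5}$$
where the last bound holds for all $f\in L^2(S)$ by duality.

Let $Z=\sum_i(Y_i-g(X_i))W_i$, so that $LY=Lg+Z$ and $|Z|\le C$. Before truncation, the estimate has the form $g+Z+e$. Since $|g|\le1/2$,
$$|\hat g-g-Z|\le|e|+(|Z|-1/2)_+.$$
By (5), $\mathbb E\langle u,Z\rangle^2\le C/n$. By (5) and Hoeffding's inequality, $\mathbb E(|Z(x)|-1/2)_+^2\le Ce^{-ck}$. Hence
$$\mathbb E\langle u,\hat g-g\rangle^2\le C(n^{-1}+\mathbb E\|e\|^2).\tag{6}$$

**Part (a).** Here $e=Lf-f$ with $f=g-\Pi_\nu g$. So $\mathbb E\|e\|^2\le C\|f\|^2\le Cw_n^2$ by Lemma 1.

**Part (b).** By (G3), $M\le n^C$. Moreover $g$ is within $2n^{-2}$ of some $\sum_la_l\phi_l$ with $\sum_l|a_l|\le1$. The corresponding laws of the source sample are at total variation distance $O(1/n)$, and the loss is bounded. We may therefore assume $g=\sum_la_l\phi_l$. Then $g-Lg=\sum_la_l\psi_l$ and $e=\sum_l(\hat a_l-a_l)\psi_l$.

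Let $\hat w=\max_l\|\psi_l\|$. We have $|\psi_l|\le C$ and $\psi_l=f_l-Lf_l$, where $f_l=\phi_l-\Pi_\nu\phi_l$ is bounded by $C$. Lemma 1 and (3), applied to the functions $f_l^2$, give
$$\mathbb E\hat w^2\le C(w_n^2+\ell/n)\le Cw_n^2.$$

Let $P_N'$ be the empirical measure of the second half, and let $\xi(x,y)=y-g(x)$. The responses in step 3 are the values of $\sum_la_l\psi_l+\xi-Z$. Optimality of $\hat a$ gives $P_N'e^2\le2P_N'[e(\xi-Z)]$. Since $\sum_l|\hat a_l-a_l|\le2$,
$$\|e\|^2\le C\max_{l,l'}|(P_N'-P)\psi_l\psi_{l'}|+C\max_l|(P_N'-P)[\psi_l(\xi-Z)]|+C\max_l|\langle p\psi_l,Z\rangle|.$$
Given the first half, (3) bounds the means of the first two terms by $C(\hat w\sqrt{\ell/n}+\ell/n)$.

The functions $\psi_l$ depend only on $X_1,\dots,X_N$. Given these inputs, (5) shows that $\langle p\psi_l,Z\rangle$ is centered and sub-Gaussian with variance parameter $C\hat w^2/n$. So the third term has conditional mean at most $C\hat w\sqrt{\ell/n}$. Thus $\mathbb E\|e\|^2\le Cw_n\sqrt{\ell/n}$, and (6) concludes the proof. ∎

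### B.2 Proof of Proposition 2

Put $s=\min(\gamma,d/2)$ and $k=N_0\nu^{-d}\ge\ell^2$. Taylor's formula gives $\|p-\Pi_\nu p\|_\infty\le C\nu^{-s}$. The kernel of $\Pi_\nu$ is bounded by $C\nu^d$ and vanishes unless its arguments lie in the same cube. By Bernstein's inequality, truncation changes $\hat p_t(x)$ with probability at most $2e^{-ck}$. So $\bar p=\mathbb E\hat p_t$ satisfies $\|\bar p-p\|_\infty\le C\nu^{-s}$.

The factors $1-\hat p_t/4$ are independent and lie in $[0,15/16]$. Therefore $1/4\le\iota\le4$ and
$$\mathbb E\iota=\frac{1-(1-\bar p/4)^{T+1}}{\bar p},\qquad\|p\,\mathbb E\iota-1\|_\infty\le C\nu^{-s}.$$

Replacing one observation changes $\iota$ by at most $C/k$, and only on the cubes containing the old and new points. If $I$ is the cube containing a draw from $p$, then $\mathbb E(\int_I|u|)^2\le2\nu^{-2d}\|u\|^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\langle u,\iota\rangle\le Cnk^{-2}\nu^{-2d}\|u\|^2\le C\ell^4\|u\|^2/n.$$

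Let $\bar h=h-Q(h)$ and $H(x)=\mathbb E[\bar h(X,Y)\mid X=x]$. Then $\int qH=0$ and $\|H\|\le C$. The unnormalized weights lie in $[1/8,8]$, so
$$|\hat Q(h)-Q(h)|\le8|P_N'(q\iota\bar h)|.$$
Given the first half, $P_N'(q\iota\bar h)$ has variance at most $C/n$ and mean $\langle pqH,\iota\rangle$. By the bias and variance bounds for $\iota$, this mean has second moment at most $C(\nu^{-2s}+\ell^4/n)\le C(\ell^4/n)^{2s/d}$. ∎

## Appendix C. Proof of Theorem 1

Take $q=1$. Fix a procedure with finite maximal risk $\varepsilon^2$, and draw one point $(X^\circ,Y^\circ)$ from its output. By Jensen's inequality, every bounded $h$ satisfies
$$|\mathbb Eh(X^\circ,Y^\circ)-Q(h)|\le\varepsilon\,Q(h^2)^{1/2}\tag{7}$$
for all $p\in\mathcal P_\gamma$ and $g\in\mathcal G$. Both sides are continuous in $g\in L^2(S)$, so (7) extends to $\bar{\mathcal G}$.

Take $p=1$, $g=\pm g_0/\sqrt n$ and $h=yg_0(x)$. The two sample laws have bounded Kullback–Leibler divergence, and $Q(h)=\pm\|g_0\|^2/\sqrt n$. Le Cam's two-point bound gives $\varepsilon^2\ge c/n$.

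Write $b=b_j$ and $\eta=2^{-j\gamma}/\ell$. The theorem now holds if $nb^2<\ell$ or if $\varepsilon>\eta\ell^{-3}$. We therefore assume
$$nb^2\ge\ell,\qquad\varepsilon\le\eta\ell^{-3}.\tag{8}$$

Let $\phi$ be given by Lemma 2, with values $f_1,\dots,f_M$ and probabilities $\mu_1,\dots,\mu_M$. Define
$$\Phi(x)=(\sqrt{\mu_l}\,f_l(x))_{l\le M},\qquad K(x,x')=\Phi(x)\cdot\Phi(x')=\mathbb E\phi(x)\phi(x').$$
Lemma 2(b) gives $|K|\le Cb^2$. For $u=K(x,\cdot)$ we have $\|u\|^2=\mathbb E[\phi(x)\langle\phi,u\rangle]$. The Cauchy–Schwarz inequality and Lemma 2(b,c) then give
$$\int_SK(x,x')^2\,dx'\le Cb^42^{-jd}\le\frac{Cb^4}{n\ell^2}.\tag{9}$$

### Step 1. A random source density

Let $G$ be an $M\times M$ matrix of independent standard Gaussian variables. Put
$$\sigma(x)=b^{-2}\Phi(x)^\top G\,\Phi(x),\qquad p=e^{\eta\sigma}\Big/\int_Se^{\eta\sigma}.$$
The field $\sigma$ is centered Gaussian with covariance $K^2/b^4$. For a small constant $c_0\le1$, let $\mathcal A$ be the event that
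$$\|\partial^\beta\sigma\|_\infty\le c_02^{j|\beta|}\ell\quad\text{for all }|\beta|\le\lceil\gamma\rceil.$$
On $\mathcal A$, interpolation gives $\|\sigma\|_{C^\gamma}\le Cc_02^{j\gamma}\ell$. Hence $p\in\mathcal P_\gamma$ if $c_0$ is small enough.

By Lemma 2(b) and Leibniz's rule, $\partial^\beta\sigma(x)$ has variance at most $C2^{2j|\beta|}$. Its Lipschitz constant is at most $C2^{j(|\beta|+1)}|G|$, where $|G|$ is the Frobenius norm. Gaussian tail bounds for the entries of $G$ and for $\partial^\beta\sigma$ on a grid of size $n^C$ give
$$\mathbb P(\mathcal A^c)\le Ce^{-c\ell^2}.$$
Since $\|\sigma\|_\infty\le C|G|$, the quantity $\mathbb E[\|\sigma\|_\infty\mathbf 1_{\mathcal A^c}]$ is also smaller than every power of $1/n$.

### Step 2. The output stays away from the source inputs

Fix $g\in\bar{\mathcal G}$. We claim that, with $p$ random as above,
$$\mathbb E\sum_{i=1}^nK(X^\circ,X_i)^2\le Cb^4\ell^{-2}.\tag{10}$$

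Write $\sigma=\sum_aG_ae_a$, where $a$ runs over the entries of $G$. The procedure does not see $G$. So the conditional mean $\mathbb E[e_a(X^\circ)\mid G]$ depends on $G$ only through the density $\prod_ip(x_i)$ of the inputs. Its derivative in $G_a$ is
$$\eta\,\mathbb E\Big[e_a(X^\circ)\sum_i\Big(e_a(X_i)-\int e_ap\Big)\,\Big|\,G\Big],$$
which is bounded. Apply Gaussian integration by parts in each $G_a$ and sum over $a$. This gives the exact identity
$$\mathbb E\sigma(X^\circ)=\frac\eta{b^4}\,\mathbb E\Big[\sum_iK(X^\circ,X_i)^2-n\int K(X^\circ,x)^2p(x)\,dx\Big].\tag{11}$$

Given $G\in\mathcal A$, apply (7) to $h(x,y)=\sigma(x)$. Since $\mathbb E\int\sigma=0$, the left side of (11) is at most
$$\varepsilon\ell+2\mathbb E[\|\sigma\|_\infty\mathbf 1_{\mathcal A^c}]\le C\eta\ell^{-2},$$
by (8). By (9) and the bound on $\mathbb P(\mathcal A^c)$, the subtracted term inside the brackets has mean at most $Cb^4\ell^{-2}$. This proves (10).

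### Step 3. A good event for the inputs

Let $\Omega$ be the event that
$$\max_l\sum_if_l(X_i)^2\le C_1nb^2,\qquad\big\|(K(X_i,X_{i'}))_{i,i'\le n}\big\|_{\rm op}\le C_1b^2\ell.\tag{12}$$
We show that $\mathbb P(\Omega^c)\le Cn^{-5}$ when $C_1$ is large. Condition on $G\in\mathcal A$, so that $p\le2$. The first bound follows from Bernstein's inequality, Lemma 2(a), $nb^2\ge\ell$ and $M\le n^C$.

The norm in the second bound equals that of $\sum_i\Phi(X_i)\Phi(X_i)^\top$. The summands are independent and positive semidefinite, with norm at most $R=Cb^2$. By Lemma 2(c), the mean of the sum has norm $\mu\le Cn2^{-jd}b^2\le Cb^2$. The matrix Chernoff inequality (Tropp, 2012, Corollary 5.2) states that the norm exceeds $z\ge\mu$ with probability at most $M(e\mu/z)^{z/R}$. Take $z=C_1b^2\ell$.

### Step 4. A random regression function

Let $J=\lceil b\sqrt n\,\ell^2\rceil$. Let $\phi_1,\dots,\phi_J$ be independent copies of $\phi$, independent of $G$. Put
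$$\theta=J^{-1}\sum_{r=1}^J\phi_r,\qquad\theta'=\theta-\phi_1/J.$$
Both belong to $\bar{\mathcal G}$. Write $\mathbb E$ and $\mathbb E'$ for the joint expectations when the regression function is $\theta$ and $\theta'$, respectively. We claim that
$$\mathbb E[Y^\circ\theta(X^\circ)]\le\frac{Cb^2}{J\sqrt\ell}+Cn^{-5}.\tag{13}$$

**Removing one term.** Let $[x]$ be the nearest point to $x$ in a grid $\Gamma\subset S$ of mesh $n^{-10}$. By exchangeability and Lemma 2(a), the left side of (13) equals
$$\mathbb E[Y^\circ\phi_1([X^\circ])\mathbf 1_\Omega]+O(n^{-5}).$$
Put $U_i=Y_i/(1+Y_i\theta'(X_i))$. The likelihood ratio of the labels under $\theta$ against $\theta'$ is $\prod_i(1+\phi_1(X_i)U_i/J)$. Under $\mathbb E'$, the function $\phi_1$ is independent of $\theta'$, the sample and the output. Integrating it out gives
$$\mathbb E[Y^\circ\phi_1([X^\circ])\mathbf 1_\Omega]=\mathbb E'[Y^\circ F([X^\circ])\mathbf 1_\Omega],\tag{14}$$
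where
$$F(x)=\mathbb E_\phi\Big[\phi(x)\prod_i\big(1+\phi(X_i)U_i/J\big)\Big].$$

**Moments of $F(x)$.** Work under $\mathbb E'$, conditionally on $\theta'$ and on inputs satisfying (12). The $U_i$ are independent, centered and bounded by $2$. The variable $F(x)$ is a multilinear polynomial in them. The coefficient of $\prod_{i\in I}U_i$ is
$$a_I=J^{-|I|}\,\mathbb E_\phi\Big[\phi(x)\prod_{i\in I}\phi(X_i)\Big].$$
By convexity in each variable, the $L^\ell$ norm of $F(x)$ does not decrease when the $U_i$ are replaced by twice independent fair signs $\epsilon_i$. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that, for $\ell\ge2$,
$$\Big\|\sum_Ic_I\prod_{i\in I}\epsilon_i\Big\|_{L^\ell}^2\le\sum_I(\ell-1)^{|I|}c_I^2.$$
Let $\tau=4\ell/J^2$, let $\tilde\phi$ be an independent copy of $\phi$, and put $z_i=\tau\phi(X_i)\tilde\phi(X_i)$. We obtain
$$\|F(x)\|_{L^\ell}^2\le\sum_I(4\ell)^{|I|}a_I^2=\mathbb E_{\phi,\tilde\phi}\Big[\phi(x)\tilde\phi(x)\prod_i(1+z_i)\Big].\tag{15}$$

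Since $\tau nb^2\le4\ell^{-3}$, (12) gives $\sum_i|z_i|\le1/2$. Hence
$$\Big|\prod_i(1+z_i)-1-\sum_iz_i\Big|\le C\Big(\sum_iz_i\Big)^2+C\sum_iz_i^2.$$
In (15), the constant term contributes zero because $\phi$ is symmetric. The linear term contributes $\tau\sum_iK(x,X_i)^2$.

For the remainder, use $|\phi(x)\tilde\phi(x)|\le(\phi(x)^2+\tilde\phi(x)^2)/2$ and the symmetry between $\phi$ and $\tilde\phi$. For every value of $\phi$, (12) gives
$$\mathbb E_{\tilde\phi}\Big(\sum_iz_i\Big)^2=\tau^2\sum_{i,i'}\phi(X_i)K(X_i,X_{i'})\phi(X_{i'})\le C\tau^2nb^4\ell,\qquad\mathbb E_{\tilde\phi}\sum_iz_i^2\le C\tau^2nb^4.$$
The remainder therefore contributes at most $C\tau^2nb^6\ell\le C\tau b^4\ell^{-2}$. We have shown that
$$\|F(x)\|_{L^\ell}^2\le D(x)^2:=\tau\sum_iK(x,X_i)^2+C\tau b^4\ell^{-2}.$$

**Allowing the procedure to choose $x$.** Conditionally on $\theta'$ and the inputs, Jensen's inequality gives
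$$\mathbb E'\max_{x\in\Gamma}\frac{F(x)^2}{D(x)^2}\le|\Gamma|^{2/\ell}\le C.$$
Now apply (10) with $g=\theta'$. Rounding $X^\circ$ changes the sum in (10) by $O(n^{-7})$, which is negligible against $b^4\ell^{-2}$. Thus
$$\mathbb E'D([X^\circ])^2\le C\tau b^4\ell^{-2}\le\frac{Cb^4}{J^2\ell}.$$
By the Cauchy–Schwarz inequality, $\mathbb E'[|F([X^\circ])|\mathbf 1_\Omega]\le Cb^2/(J\sqrt\ell)$. With (14), this proves (13).

### Step 5. Conclusion

Let $\delta^2=\mathbb E\|\theta\|^2=\mathbb E\|\phi\|^2/J$. By Lemma 2 and (8),
$$\delta^2\asymp\frac{b^2}J\asymp\frac b{\sqrt n\,\ell^2}\ge n^{-2}.$$
Given $\theta$ and $G\in\mathcal A$, apply (7) to $h(x,y)=y\theta(x)$, for which $Q(h)=Q(h^2)=\|\theta\|^2$. Averaging gives
$$\mathbb E[Y^\circ\theta(X^\circ)]\ge\delta^2-\varepsilon\delta-\mathbb P(\mathcal A^c).$$
By (13), the left side is at most $C\delta^2/\sqrt\ell$. Hence $\varepsilon\ge\delta/2$, which is the first assertion.

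Suppose now that only tasks with $|h|\le1$ are allowed. Then (7) holds with $\varepsilon\|h\|_\infty$ on the right. The two-point bound and Steps 1–4 are unchanged. If $b\ge n^{-1/6}$, then $Jb^2\ge\ell$. Applying (3) to the average $\theta$ on the grid $\Gamma$ gives
$$\mathbb E\|\theta\|_\infty\le C\big(b\sqrt{\ell/J}+\ell/J+n^{-8}\big)\le C\delta\sqrt\ell.$$
The last step then yields $\varepsilon\ge c\delta/\sqrt\ell$. ∎

## Appendix D. Proofs of the results on the minimax exponent (Section 4.4)

### D.1 Proof of Theorem 2

Theorem 1 gives $\rho\le1$. If $s>\alpha$, then $b_j\ge2^{-js}$ for infinitely many $j$, and every large $j$ equals $j_n$ for some $n$. Apply Theorem 1 along these $n$ and let $s\downarrow\alpha$. This gives
$$\rho\le\max(2\gamma/d,\ 1/2+\alpha/d).$$

Conversely, Proposition 2 gives $\rho\ge\min(1,2\gamma/d)$. By (2), Proposition 1(a) gives $\rho\ge\min(1,2\alpha/d)$. Together these bounds prove (b).

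Under (G3), Proposition 1(b) gives $\rho\ge\min(1,1/2+\alpha/d)$, which proves the formula in (a). If $b_j\asymp2^{-j\alpha}$, the lower bound applies to every large $n$, and Proposition 1 applies with $s=\min(\alpha,d/2)$. The bounds then differ by powers of $\ell$. If $\alpha<d/6$, take $s<d/6$ in the lower bound and use the second assertion of Theorem 1. ∎

### D.2 Proof of Proposition 3

Let $\phi_1,\dots,\phi_M$ be the net used in Proposition 1(b). Let $\hat a\in\mathbb R^n$ minimize
$$\Lambda(a)=\max_l\Big|\frac1n\sum_ia_i\phi_l(X_i)-\int qv\phi_l\Big|^2+\frac1{n^2}\sum_ia_i^2.$$
Estimate $Q(h)$ by $\int qh_0+n^{-1}\sum_i\hat a_iY_i$.

Write $g=g'+f$, where $g'$ lies in the absolutely convex hull of the net and $\|f\|\le2n^{-2}$. Given the inputs, the mean squared error is at most
$$C\Big\{\Lambda(\hat a)+\Lambda(\hat a)\sum_if(X_i)^2+\|f\|^2\Big\}.$$
Since $\Lambda(\hat a)\le\Lambda(0)\le C$, the last two terms have mean $O(n^{-3})$.

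For the first term, compare $\hat a$ with $a_i=(qv/p)(X_i)$. A class with envelope $F$ and bounded uniform entropy integral satisfies $\mathbb E\sup_f|(P_n-P)f|^2\le CP(F^2)/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By (G3), this applies to $\{qv\phi_l/p\}$ with $F=|qv/p|$. Hence $\mathbb E\Lambda(\hat a)\le C/n$. ∎

## Appendix E. Proof of Proposition 4

**A prior with a flat spectral tail.** Let $A$ range over the operators with $0\preceq A\preceq I$ and $\operatorname{tr}A\le n^2$. This set is convex and compact in the weak operator topology. Each $A$ has at most $2n^2$ eigenvalues above $1/2$, so
$$\sup_{g\in\mathcal G}\langle g,(I-A)g\rangle\ge D^2/2.$$
The average of $\langle g,(I-A)g\rangle$ under a finitely supported prior is affine in the prior, and affine and continuous in $A$. The minimax theorem (Fan, 1953) therefore gives a finitely valued random $\phi\in\mathcal G$ with $\mathbb E\langle\phi,(I-A)\phi\rangle\ge D^2/3$ for every $A$. We may take $\phi$ symmetric.

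Let $\psi$ be the component of $\phi$ orthogonal to the leading $n^2$ eigenvectors of its covariance operator. This operator has trace at most $1/4$. Hence
$$w^2:=\mathbb E\|\psi\|^2\ge\frac{D^2}3\ge\frac4{3\sqrt n},\qquad\mathbb E\langle\psi,f\rangle^2\le\frac{\|f\|^2}{4n^2}\quad\text{for all }f.$$

**The bias.** Let $J=\lceil\sqrt n/2\rceil\le\sqrt n$, and take independent copies $(\phi_r,\psi_r)_{r\le J}$. Define $\theta$ and $\theta'$ as in Step 4 of Appendix C, and put $u=J^{-1}\sum_r\psi_r$. Then $\mathbb E\langle u,\theta\rangle=\mathbb E\|u\|^2=w^2/J$.

Write $\bar g_\theta$ for the mean of $\hat g$ under $\theta$. The $\chi^2$ divergence of the sample law under $\theta$ from that under $\theta'$ is at most $e^{n/(3J^2)}-1\le3n/(4J^2)$. The function $\psi_1$ is centered and independent of $\theta'$. By exchangeability and the Cauchy–Schwarz inequality,
$$\mathbb E\langle u,\bar g_\theta\rangle=\mathbb E\langle\psi_1,\bar g_\theta-\bar g_{\theta'}\rangle\le\frac{\sqrt{3n}}{2J}\big(\mathbb E'\langle\psi_1,\hat g\rangle^2\big)^{1/2}\le\frac{\sqrt3}{4J\sqrt n}\le\frac{w^2}{2J}.$$
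So $\mathbb E\langle u,\theta-\bar g_\theta\rangle\ge w^2/(2J)$, and therefore
$$\sup_\theta\|\bar g_\theta-\theta\|^2\ge\frac{w^2}{4J}\ge\frac{D^2}{12\sqrt n}.$$

**The task $h=y$.** Let $\varepsilon^2$ be the maximal risk for this task, and let $B=\mathbb E\hat g-g$. For $u\ge0$ with $\|u\|=1$, the function $r=1+u-\int u\,dP_X$ is a density ratio with $\|r\|^2\le2$. Thus $|\langle r,B\rangle|\le\varepsilon$ and $|\langle1,B\rangle|\le\varepsilon$, which give $|\langle u,B\rangle|\le2\varepsilon$. Taking $u$ proportional to the positive part of $B$, and then to its negative part, gives $\|B\|^2\le8\varepsilon^2$. ∎
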